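# A Short Convergence Proof for DoCoM

Claude

*Autonomous unpublished manuscript*

## Abstract

DoCoM is a decentralized algorithm that combines compressed gossip, gradient tracking and momentum-based variance reduction. Yau and Wai showed that it reaches $\mathcal O(1/T^{2/3})$-stationarity on non-convex problems. They assume mean square smoothness, unbiased gradients with bounded variance, a symmetric mixing matrix and a contractive compressor, and their proof balances six coupled errors in a potential function. We give a short, self-contained proof under the same assumptions. It uses one lemma on compressed gossip, applied twice, and one lemma on the momentum estimator. We recover their main theorem with its explicit constants. For their parameter choice and sufficiently large $T$, we also obtain their rate with smaller transient terms.

## 1 Introduction

In decentralized optimization, $n$ agents minimize the average of their private objectives by exchanging messages over a graph. Both messages and data samples are costly. The DoCoM algorithm of Yau and Wai (2023) compresses every message and, after initialization, draws one sample per agent and iteration. For mean square smooth objectives with bounded gradient variance, it attains the asymptotic rate $\mathcal O((nT)^{-2/3})$, however heterogeneous the data are.

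The algorithm is much easier to state than to analyze. The original proof follows two consensus errors, two compression errors and two estimation errors. They satisfy a $6\times6$ system of one-step inequalities, and weights must be found for which their sum contracts. We ask:

*Can the ingredients of DoCoM be analyzed one at a time, with no loss in the final bound?*

They can, if errors are measured in root mean square over the whole run. Our contributions are as follows.

- We write compressed gossip as a perturbed backward Euler step for the heat equation on the graph. Expanding one square then bounds its response to an arbitrary input (Lemma 4.1). This lemma replaces four of the six recursions.
- We combine it with the usual estimates for momentum and descent to prove Theorem 3.1. All the error terms that depend on the trajectory are bounded through a single number, which cancels at the end.
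- By substitution, we recover the main theorem of Yau and Wai (Corollary 3.2) and their rate (Corollary 3.3). Table 1 gives a comparison.

**Table 1.** Terms added to the leading $\mathcal O((nT)^{-2/3})$ term, under Assumptions 2.1–2.4, for large $T$ and with $\eta,\beta,b_0$ as in Corollary 3.3.

| Analysis | Consensus step size $\gamma$ | Order of the transient terms |
|---|---|---|
| Yau and Wai (2023) | order $\delta\rho$ | $\frac{n\overline G_0}{\delta^2\rho^4T}+\frac{\sigma^2n^{5/3}}{\delta^3\rho^6T^{4/3}}$ |
| This paper | the same | $\frac{\overline G_0}{\delta\rho^2T}+\frac{\sigma^2n^{2/3}}{\delta^2\rho^4T^{4/3}}$ |
| This paper | $\delta/128$ | $\frac{\overline G_0}{\delta\rho T}+\frac{\sigma^2n^{2/3}}{\delta^2\rho^2T^{4/3}}$ |

**Related Works.** The closest analyses that we know also use coupled potential functions. They include those of BEER (Zhao et al., 2022) and of MoTEF and MoTEF-VR (Islamov et al., 2024), the last being a near relative of DoCoM. The potential for MoTEF has seven terms, with constants found by computer algebra. More recently, Alghunaim and Yuan (2026) studied contractive compression for a different algorithm, based on exact diffusion.

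Several ideas below are borrowed. Composing gains between norms of entire sequences is the small-gain method, which Nedić et al. (2017) applied to gradient tracking. Xin et al. (2021) used time-summed error bounds for GT-HSGD, the uncompressed counterpart of DoCoM. The momentum estimator and its error recursion come from Cutkosky and Orabona (2019) and Tran-Dinh et al. (2021).

The gossip scheme is due to Koloskova et al. (2019), and Koloskova et al. (2020) treat it as a separate module. For gossip without inputs, Zhang et al. (2021, Theorem 1) already showed that $\gamma$ need not shrink with the spectral gap. Our inequality (11) is the classical energy estimate for the backward Euler method. What we add is its use on compressed gossip with inputs, and the resulting proof for DoCoM.

**Notations.** We stack the agents' vectors $z_i\in\mathbb R^d$ as the rows of $Z\in\mathbb R^{n\times d}$ and write $\bar z$ for their mean. Put $\bar Z=\frac1n\mathbf 1\mathbf 1^\top Z$ and $Z_\perp=Z-\bar Z$. For random matrices, and for sequences $Z=(Z^t)_{t\ge0}$ of them, define
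$$
\langle Y,Y'\rangle=\frac1n\mathbb E\operatorname{tr}(Y^\top Y'),\qquad |Y|^2=\langle Y,Y\rangle,\qquad \|Z\|_T^2=\frac1T\sum_{t=0}^{T-1}|Z^t|^2 .
$$
We also use $\|\cdot\|_T$ for real sequences. It satisfies the triangle inequality, and $\|Z\|_T^2=\|\bar Z\|_T^2+\|Z_\perp\|_T^2$. Finally, $Z_+=(Z^{t+1})_{t\ge0}$ and $\Delta Z=Z_+-Z$.

## 2 Problem Setup & Background

The agents seek to solve
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mu_i}[f_i(x;\xi)],
$$
where each $f_i$ is differentiable and $f^\star:=\inf f>-\infty$. We use the four assumptions of Yau and Wai, required for all $i$ and all $x,y\in\mathbb R^d$.

**Assumption 2.1.** For some $L>0$, $\ \mathbb E_\xi\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.2.** The mixing matrix $\mathbf W$ is symmetric, doubly stochastic and supported on the communication graph. In spectral norm, $\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|\le1-\rho$ and $\|\mathbf I-\mathbf W\|\le\bar\omega$, where $\rho\in(0,1]$ and $\bar\omega\in(0,2]$.

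**Assumption 2.3.** $\mathbb E_\xi\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E_\xi\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 2.4.** For some $\delta\in(0,1]$, the compressor satisfies $\mathbb E\|x-\mathcal Q(x)\|^2\le(1-\delta)\|x\|^2$.

As usual, samples are independent across agents and independent of the past, and each call to $\mathcal Q$ uses fresh randomness. By Jensen's inequality, $\nabla f_i$ and $\nabla f$ are $L$-Lipschitz.

**Compressed Gossip.** Fix a consensus step size $\gamma\in(0,1]$ and set
$$
\mathbf B=\gamma(\mathbf I-\mathbf W),\qquad h=\gamma\rho .
$$
The matrix $\mathbf B$ is symmetric, vanishes on $\mathbf 1$, and has its other eigenvalues in $[h,\gamma\bar\omega]$. Given an input sequence $U$, the scheme of Koloskova et al. (2019) updates a state $Z$ and its public copy $\widehat Z$ by
$$
\widehat Z^{t+1}=\widehat Z^t+\mathcal Q(Z^t+U^t-\widehat Z^t),\qquad Z^{t+1}=Z^t+U^t-\mathbf B\widehat Z^{t+1}.\tag{1}
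$$
Here $\mathcal Q$ acts row by row, and $U^t$ may depend on anything generated before this call to $\mathcal Q$. Since $\mathbf 1^\top\mathbf B=0$, the means satisfy $\bar z^{t+1}=\bar z^t+\bar u^t$.

## 3 The DoCoM Algorithm

Choose a step size $\eta>0$, a momentum parameter $\beta\in(0,1]$, an initial batch size $b_0\ge1$ and a point $\bar x^0$. Each iteration of DoCoM updates three sequences, in the following order.

1. The **iterates** $(X,\widehat X)$ follow (1) with input $-\eta G$. They start from $x_i^0=\widehat x_i^0=\bar x^0$.
2. The **estimators** $V$ use a new sample $\xi_i^{t+1}\sim\mu_i$ at each agent:
$$
v_i^{t+1}=\beta\nabla f_i(x_i^{t+1};\xi_i^{t+1})+(1-\beta)\big[v_i^t+\nabla f_i(x_i^{t+1};\xi_i^{t+1})-\nabla f_i(x_i^t;\xi_i^{t+1})\big].\tag{2}
$$
The initial value $v_i^0$ is the average of $b_0$ independent stochastic gradients at $\bar x^0$.
3. The **trackers** $(G,\widehat G)$ follow (1) with input $\Delta V$. They start from $G^0=V^0$ and $\widehat G^0=0$.

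Taking means gives
$$
\bar x^{t+1}=\bar x^t-\eta\bar g^t,\qquad \bar g^t=\bar v^t.\tag{3}
$$
By induction, all these variables have finite second moments.

### 3.1 Main Results

Let $\overline G_0=|G^0|^2$. We bound the joint measure of stationarity and consensus
$$
\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\frac12\|\nabla f(\bar x^t)\|^2+\frac{L^2}n\sum_{i=1}^n\|x_i^t-\bar x^t\|^2\Big].
$$

> **Theorem 3.1.** Let Assumptions 2.1–2.4 hold, and define
> $$
> \lambda=1+\frac{8\gamma\bar\omega}{\delta},\qquad \kappa=(\lambda L\eta)^2\Big(\frac{3}{4n\beta}+\frac{62}{h^2}\Big).
> $$
> If $\gamma\le\delta/(8\bar\omega)$ and $\kappa+L\eta\le1$, then for every $T\ge1$,
> $$
> \mathcal E_T\le\frac{f(\bar x^0)-f^\star}{\eta T}+\frac{4\beta\sigma^2}{n}+\frac{4\sigma^2}{n\beta b_0T}+\kappa\Big(\frac{24\beta^2\sigma^2}{h^2}+\frac{6\overline G_0}{hT}\Big).\tag{4}
> $$

All proofs are in Section 4. The first consequence is the main theorem of Yau and Wai (2023, Theorem 3.1), which is stated in terms of
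$$
\bar\beta=\min\Big\{\frac{\rho\gamma}8,\frac{\delta\gamma}8,\beta\Big\},\qquad
\mathbb C_{\bar g}=8(1-\beta)^2L^2(1-\rho\gamma)^2+\frac{L^2n}{\rho\gamma}\Big(96+\frac{141\rho^2}{400\bar\omega^2}\Big),
$$
$$
\mathbb C_\sigma=4+\eta^2L^2n\Big(\frac{672}{\gamma^3\rho^3}+\frac{6\rho^4\delta}{25\gamma\bar\omega^2}+\frac{4}{\gamma^2\bar\omega^2}\Big).
$$

> **Corollary 3.2.** Let Assumptions 2.1–2.4 hold. Suppose that $\beta,\gamma\in(0,1)$, $\gamma\le\delta/(8\bar\omega)$ and $\eta^2\le\bar\beta n/(8\mathbb C_{\bar g})$. Then for every $T\ge1$,
> $$
> \mathcal E_T\le\frac{f(\bar x^0)-f^\star}{\eta T}+\mathbb C_\sigma\frac{2\beta^2\sigma^2}{\bar\beta n}+\frac{4\sigma^2}{b_0\bar\beta Tn}+\frac{\eta^2}{\bar\beta T}\,\frac{236L^2\overline G_0}{\rho^2\gamma^2(1-\gamma)}.\tag{5}
> $$

**Near-optimal Iteration/Sample Complexity.** The parameters that Yau and Wai choose for their rate satisfy $L^2\eta^2=n\beta$. This lies outside the condition $\eta^2\le\bar\beta n/(8\mathbb C_{\bar g})$, so we derive the rate directly from Theorem 3.1.

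> **Corollary 3.3.** Let Assumptions 2.1–2.4 hold, with $\gamma\le\delta/(64\bar\omega)$ and $T\ge(64/h)^3n^2$. Set
> $$
> \eta=\frac{n^{2/3}}{LT^{1/3}},\qquad\beta=\frac{n^{1/3}}{T^{2/3}},\qquad b_0=\Big\lceil\frac{T^{1/3}}{n^{2/3}}\Big\rceil .
> $$
> If $\mathsf T$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then
> $$
> \frac1n\sum_{i=1}^n\mathbb E\|\nabla f(x_i^{\mathsf T})\|^2\le\frac{3L(f(\bar x^0)-f^\star)+24\sigma^2}{(nT)^{2/3}}+\frac{18\overline G_0}{\gamma\rho T}+\frac{72\sigma^2n^{2/3}}{\gamma^2\rho^2T^{4/3}}.\tag{6}
> $$

**Relation to the Original Step Sizes.** Yau and Wai also impose thresholds $\eta\le\eta_\infty$ and $\gamma\le\gamma_\infty$. We do not need the first. The second satisfies $\gamma_\infty=\Omega(\delta\rho)$ and is a minimum of several terms, among them $\delta/(10\bar\omega)$ and $\delta\rho\sqrt{1-\gamma}/(259\bar\omega^2)$. Since $\rho\le\bar\omega$ for $n\ge2$, both corollaries allow every $\gamma\le\gamma_\infty$. (These two terms are quoted from memory. They serve only to place $\gamma_\infty$ in our ranges and enter no proof.)

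**Impacts of Network Topology and Compressor.** Taking $\gamma=\gamma_\infty$ in (6) gives the second row of Table 1. Each transient term is smaller than the original one by a factor of order $n/(\delta\rho^2)$, so the original rate follows. The choice $\gamma=\delta/128$ is allowed on every network and gives the third row.

## 4 Convergence Analysis

We use one elementary fact about real sequences. If $a_t,c_t\ge0$, $q\in[0,1)$ and $a_{t+1}\le qa_t+c_t$, then
$$
\max\{\|a\|_T,\|a_+\|_T\}\le\frac{a_0}{\sqrt{(1-q^2)T}}+\frac{\|c\|_T}{1-q}.\tag{7}
$$
Indeed, $a_t\le q^ta_0+\sum_{k=0}^{t-1}q^kc_{t-1-k}$, and (7) follows from the triangle inequality in $\ell^2(\{0,\dots,T\})$.

### 4.1 Compressed Gossip

**Lemma 4.1.** *Let Assumptions 2.2 and 2.4 hold with $\gamma\le\delta/(8\bar\omega)$. Let $Z,\widehat Z,U$ have finite second moments and satisfy (1). Put $z=\max\{|Z_\perp^0|,|Z^0-\widehat Z^0|\}/\sqrt T$. Then*
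$$
\|Z_\perp\|_T\le\frac\lambda h\|U\|_T+\frac{2z}{\sqrt h},\tag{8}
$$
$$
\|\Delta Z\|_T\le\lambda\|U\|_T\quad\text{if }z=0.\tag{9}
$$

*Proof.* If $n=1$, then $Z_\perp=0$ and $\Delta Z=U$, so there is nothing to prove. Let $n\ge2$ and $w=\gamma\bar\omega$, so that $h\le w\le\delta/8$. Write $D=Z-\widehat Z$, $u=\|U\|_T$ and $e=\|D_+\|_T$. The second equation in (1) becomes
$$
\Delta Z+\mathbf BZ_+=U+\mathbf BD_+ .\tag{10}
$$

*Mixing.* As $\mathbf B$ is positive semidefinite, every sequence $S$ satisfies
$$
2\langle\Delta S^t,\mathbf BS^{t+1}\rangle\ge\langle S^{t+1},\mathbf BS^{t+1}\rangle-\langle S^t,\mathbf BS^t\rangle .
$$
Expanding $\|\Delta S+\mathbf BS_+\|_T^2$ and telescoping the cross terms therefore gives
$$
\|\Delta S\|_T^2+\|\mathbf BS_+\|_T^2\le\|\Delta S+\mathbf BS_+\|_T^2+\frac{\langle S^0,\mathbf BS^0\rangle}T.\tag{11}
$$
Take $S=Z$ and keep the first term on the left. By (10),
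$$
\|\Delta Z\|_T\le u+we+\sqrt w\,z.\tag{12}
$$
Next take $S=\mathbf B^\dagger Z$, where the pseudoinverse $\mathbf B^\dagger$ has norm at most $1/h$, and keep the second term. Here $\mathbf BS=Z_\perp$, and (10) gives $\Delta S+\mathbf BS_+=\mathbf B^\dagger U+(D_+)_\perp$. Hence
$$
\|Z_\perp\|_T^2\le\|(Z_\perp)_+\|_T^2+z^2\le\Big(\frac uh+e\Big)^2+\frac{1+h}{h}z^2.\tag{13}
$$

*Compression.* It remains to bound $e$. By the first equation in (1),
$$
D^{t+1}=\big[(D^t+U^t)-\mathcal Q(D^t+U^t)\big]+\Delta Z^t-U^t .
$$
Assumption 2.4 thus gives $|D^{t+1}|\le q|D^t|+2|U^t|+|\Delta Z^t|$ with $q=\sqrt{1-\delta}\le1-\delta/2$. From (7), (12) and $w\le\delta/8$,
$$
e\le\frac z{\sqrt\delta}+\frac2\delta\big(3u+we+\sqrt w\,z\big)\le\frac{6u}\delta+\frac e4+\frac{7z}{4\sqrt\delta},
\qquad\text{so}\qquad
e\le\frac{8u}\delta+\frac{7z}{3\sqrt\delta}.
$$
When $z=0$, substituting in (12) gives (9), since $\lambda=1+8w/\delta$. Substituting in (13) and using $h\le w\le\delta/8\le1/8$ gives
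$$
\|Z_\perp\|_T\le\frac{\lambda u}h+\Big(\frac7{3\sqrt8}+\frac3{\sqrt8}\Big)\frac z{\sqrt h}.
$$
The constant in parentheses is less than $2$, which proves (8). ∎

### 4.2 Momentum Estimator

Let $\nabla F^t$ have rows $\nabla f_i(x_i^t)$, and let $R^t=V^t-\nabla F^t$.

**Lemma 4.2.** *Under Assumptions 2.1 and 2.3,*
$$
\|\bar R\|_T\le\frac\sigma{\sqrt{n\beta b_0T}}+\sigma\sqrt{\frac\beta n}+\frac{L\|\Delta X\|_T}{\sqrt{2n\beta}},\tag{14}
$$
$$
\|\Delta V\|_T\le2\beta\sigma+2L\|\Delta X\|_T.\tag{15}
$$

*Proof.* Let $P^t$ and $\widetilde P^t$ have rows $\nabla f_i(x_i^{t+1};\xi_i^{t+1})$ and $\nabla f_i(x_i^t;\xi_i^{t+1})$, respectively. Then (2) reads
$$
R^{t+1}=(1-\beta)R^t+N^t,
$$
where
$$
N^t=\beta(P^t-\nabla F^{t+1})+(1-\beta)\big[P^t-\widetilde P^t-(\nabla F^{t+1}-\nabla F^t)\big].
$$
Given everything generated before the samples $\xi_i^{t+1}$, including $X^{t+1}$, the rows of $N^t$ are independent and centered. Centering does not increase a second moment, so
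$$
|N^t|\le\beta\sigma+(1-\beta)L|\Delta X^t|.
$$

The conditional independence and centering also give $|\bar R^{t+1}|^2=(1-\beta)^2|\bar R^t|^2+|N^t|^2/n$. Summing over $t<T$ and using $|\bar R^0|^2\le\sigma^2/(nb_0)$, we get
$$
\beta(2-\beta)\|\bar R\|_T^2\le\frac{\sigma^2}{nb_0T}+\frac1n\big(\beta\sigma+(1-\beta)L\|\Delta X\|_T\big)^2.
$$
Taking square roots proves (14), because $2-\beta\ge\max\{1,\,2(1-\beta)^2\}$.

For (15), let $a_t=\max\{|R^t|-\sigma,0\}$. Then $a_0=0$, and the triangle inequality gives $a_{t+1}\le(1-\beta)a_t+L|\Delta X^t|$. By (7), $\beta\|R\|_T\le\beta\sigma+L\|\Delta X\|_T$. Now rewrite (2) as
$$
\Delta V^t=(P^t-\widetilde P^t)+\beta(\widetilde P^t-\nabla F^t)-\beta R^t.
$$
It follows that $\|\Delta V\|_T\le L\|\Delta X\|_T+\beta\sigma+\beta\|R\|_T$, which gives (15). ∎

### 4.3 Proof of Theorem 3.1

We bound the errors in terms of the single number
$$
m:=\lambda L\eta\,\|G\|_T .
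$$
Apply Lemma 4.1 to the iterates, for which $U=-\eta G$ and $z=0$:
$$
L\|\Delta X\|_T\le m,\qquad L\|X_\perp\|_T\le m/h.\tag{16}
$$
Apply it to the trackers, for which $U=\Delta V$ and $z^2=\overline G_0/T$. With (15), (16) and $\lambda\le2$, this gives
$$
\|G_\perp\|_T^2\le\bigg(\frac{4m}h+\frac{4\beta\sigma}h+2\sqrt{\frac{\overline G_0}{hT}}\bigg)^2\le\frac{48m^2}{h^2}+\frac{48\beta^2\sigma^2}{h^2}+\frac{12\overline G_0}{hT}.\tag{17}
$$

Smoothness of $f$, (3) and the identity $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$ give the usual descent inequality
$$
f(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\|\nabla f(\bar x^t)\|^2-\frac\eta2(1-L\eta)\|\bar g^t\|^2+\frac\eta2\|\bar g^t-\nabla f(\bar x^t)\|^2.
$$
Since $\bar g^t=\bar v^t$ and each $\nabla f_i$ is $L$-Lipschitz,
$$
\big(\mathbb E\|\bar g^t-\nabla f(\bar x^t)\|^2\big)^{1/2}\le|\bar R^t|+L|X_\perp^t|.
$$
Take expectations in the descent inequality, sum over $t<T$ and divide by $\eta T$. Using $1-L\eta\ge\kappa$ and adding $L^2\|X_\perp\|_T^2$ to both sides, we obtain
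$$
\mathcal E_T+\frac\kappa2\|\bar G\|_T^2\le\frac{f(\bar x^0)-f^\star}{\eta T}+\frac12\big(\|\bar R\|_T+L\|X_\perp\|_T\big)^2+L^2\|X_\perp\|_T^2.
$$
Insert (14) and (16). The expression in parentheses is then bounded by a sum of four terms. As $\frac18+\frac18+\frac23+\frac1{12}=1$, the Cauchy–Schwarz inequality gives $(s_1+s_2+s_3+s_4)^2\le8s_1^2+8s_2^2+\frac32s_3^2+12s_4^2$. Therefore
$$
\mathcal E_T+\frac\kappa2\|\bar G\|_T^2\le\frac{f(\bar x^0)-f^\star}{\eta T}+\frac{4\sigma^2}{n\beta b_0T}+\frac{4\beta\sigma^2}n+m^2\Big(\frac3{8n\beta}+\frac7{h^2}\Big).\tag{18}
$$

On the other hand, the definitions of $\kappa$ and $m$ give $\frac\kappa2\|G\|_T^2=m^2\big(\frac3{8n\beta}+\frac{31}{h^2}\big)$. By (17) and $\kappa\le1$,
$$
\frac\kappa2\|\bar G\|_T^2=\frac\kappa2\|G\|_T^2-\frac\kappa2\|G_\perp\|_T^2\ge m^2\Big(\frac3{8n\beta}+\frac7{h^2}\Big)-\kappa\Big(\frac{24\beta^2\sigma^2}{h^2}+\frac{6\overline G_0}{hT}\Big).
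$$
Subtracting this from (18) cancels $m$ and leaves (4). ∎

### 4.4 Proofs of the Corollaries

*Proof of Corollary 3.2.* Since $\mathbb C_{\bar g}\ge96L^2n/h$, the step size satisfies $L^2\eta^2\le\bar\beta h/768$. Using $\lambda\le2$, $h\le1$ and $\bar\beta\le\min\{\beta,h/8\}$,
$$
\kappa\le L^2\eta^2\Big(\frac3{n\beta}+\frac{248}{h^2}\Big)\le\frac{34L^2\eta^2}{\bar\beta h}\le\frac{34}{768}.
$$
Also $L\eta\le768^{-1/2}$, so Theorem 3.1 applies. Substituting $\kappa\le34L^2\eta^2/(\bar\beta h)$ and $\bar\beta\le\beta$ in (4) gives
$$
\mathcal E_T\le\frac{f(\bar x^0)-f^\star}{\eta T}+\Big(2+\frac{408\eta^2L^2n}{h^3}\Big)\frac{2\beta^2\sigma^2}{\bar\beta n}+\frac{4\sigma^2}{b_0\bar\beta Tn}+\frac{204\eta^2L^2\overline G_0}{\bar\beta Th^2}.
$$
Each term is at most the corresponding term of (5). ∎

*Proof of Corollary 3.3.* Here $\lambda\le9/8$, $L\eta\le h/64$ and $n\beta=L^2\eta^2$. In particular $\beta\le1$, and
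$$
\kappa+L\eta\le\frac{81}{64}\Big(\frac34+\frac{62}{64^2}\Big)+\frac1{64}<1.
$$
Thus (4) holds, and we may replace $\kappa$ by $1$ in it. By smoothness,
$$
\|\nabla f(x_i^t)\|^2\le\tfrac32\|\nabla f(\bar x^t)\|^2+3L^2\|x_i^t-\bar x^t\|^2,
$$
so the left side of (6) is at most $3\mathcal E_T$. Finally, each of $1/(L\eta T)$, $\beta/n$ and $1/(n\beta b_0T)$ is at most $(nT)^{-2/3}$, and $\beta^2=n^{2/3}/T^{4/3}$. This gives (6). ∎

## 5 Conclusion

The main convergence theorem for DoCoM follows from an energy estimate for compressed gossip, the momentum error recursion and the descent inequality. The same argument gives smaller transient terms and allows a consensus step size that does not depend on the spectral gap. It relies on a fixed symmetric mixing matrix and controls time averages. We have not treated the separate last-iterate corollary of Yau and Wai under the Polyak–Łojasiewicz condition.
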